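# Masked prediction with unknown noise: the Gaussian is the exception

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Hsu, Ravikumar and Risteski (2022) showed that the least-squares predictor of one token from the previous token identifies a hidden Markov model with standard Gaussian emissions. Their argument uses two facts about the noise: it is Gaussian, and it is known. We ask which of the two is responsible.

We show that it is the second. If the noise is known, the predictor identifies the state means and the transition matrix for every positive, continuous, light-tailed noise density. If the noise is unknown, a Gaussian model is never identified, even when any finite number of noise moments is given.

Non-Gaussian noise, however, usually does not need to be known, provided there are at least three states. For light-tailed elliptical noise we give a complete classification: identifiability fails exactly for the Gaussian and for one sporadic case, a quartic log-density with means at the vertices of a regular simplex. For arbitrary light-tailed noise and $k$ states, almost every choice of means is identified unless the log-density is polynomial along a subspace of codimension at most $2k-2$. Models with Student $t$ or Laplace-type noise are identified with no tail condition on the competing model beyond a finite mean. The proofs rest on a cycle identity for the posterior, which leads to functional equations of Darmois–Skitovich type.

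## 1 Introduction

Masked prediction trains a model to fill in hidden parts of its input, and is a standard form of self-supervised learning for text and images (Devlin et al., 2019; He et al., 2022). When tokens are continuous, the loss is usually the squared error. The object being learned is then a conditional mean, and the learner never has to specify a noise distribution.

Liu et al. (2022) proposed to judge such a task by whether its optimal predictor determines the parameters of the data model. For hidden Markov models (HMMs) they found a sharp contrast. The predictor $\mathbb E[x_2\mid x_1]$ does not identify a discrete HMM, but it does identify a conditionally Gaussian HMM with unit-norm means. They trace this success to the form of the Gaussian posterior. Their theorem compares only models that share the same standard Gaussian noise, which is information that a least-squares learner does not have.

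In this work we keep their task and treat the noise density as an unknown, infinite-dimensional parameter. The problem now looks underdetermined. The predictor involves the means and the transitions through a matrix product, it involves the noise only through likelihood ratios, and it does not come with the marginal law of the visible token. Nevertheless, it usually suffices.

There are two main conclusions.

- **In the Gaussian model, identifiability comes from knowing the noise.** Any known light-tailed noise works equally well, with no condition on the norms of the means (Theorem 1). Once the noise is unknown, every Gaussian model shares its predictor with models that have different means and transitions (Theorem 2).
- **Non-Gaussianity can replace knowledge of the noise.** We prove this for all means when the noise is elliptical, up to one sporadic exception (Theorems 3 and 6). We also prove it for almost all means under a weak condition on general noise (Theorem 4). For example, take $k\ge3$ states in dimension $d\ge 2k-1$, and light-tailed noise with i.i.d. coordinates. Then almost all means are identified if and only if the noise is not Gaussian.

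Section 2 gives the model, the assumptions and the main tool. Section 3 states the results. Section 4 proves the positive results for light tails, and the appendix contains the remaining proofs. Related work is discussed in Section 5. All statements concern population quantities.

## 2 Setup

### 2.1 Models

The hidden states $h_1\to h_2\to\cdots$ form a Markov chain on $[k]$ with $P(h_{t+1}=i\mid h_t=j)=T_{ij}$. The tokens are
$$x_t=\mu_{h_t}+\varepsilon_t\in\mathbb R^d,$$
where the $\varepsilon_t$ are i.i.d. with density $g$ and independent of the chain. A *model* is a triple $(M,T,g)$ with $M=[\mu_1,\dots,\mu_k]$. The G-HMM of Liu et al. is the case $g=\mathcal N(0,I)$.

We write $\psi=\log g$. The centroid of the means is $\bar\mu$, the centered means are $v_i=\mu_i-\bar\mu$, and $V$ is their span. A tilde marks the corresponding objects of a second model.

### 2.2 The masked prediction task

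We study the pairwise task $x_2|x_1$ under squared loss. When $h_1$ is uniform, its optimal predictor is
$$f(x)=\mathbb E[x_2\mid x_1=x]=MT\phi(x),\qquad \phi_i(x)=\frac{g(x-\mu_i)}{\sum_j g(x-\mu_j)},$$
where $\phi$ is the posterior of the hidden state.

**Definition (Identifiability).** A model $(M,T,g)$ is *identified* in a class of models if every model $(\tilde M,\tilde T,\tilde g)$ in the class with the same predictor satisfies $\tilde M=M\Pi$ and $\tilde T=\Pi^\top T\Pi$ for a permutation matrix $\Pi$.

The two models are not assumed to have the same number of states.

### 2.3 Assumptions

All models satisfy the following conditions. The first two are those of Liu et al.

**Assumption 1 (Doubly stochastic transitions).** $T$ is doubly stochastic and $h_1$ is uniform.

**Assumption 2 (Non-degeneracy).** $\operatorname{rank}T=\operatorname{rank}M=k$, and $2\le k\le d$.

**Assumption 3 (Centered noise).** The density $g$ is continuous and positive, and has mean zero.

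We call a density, or a model, *light-tailed* if $\int e^{\theta\cdot x}g(x)\,dx<\infty$ for all $\theta$. Sub-Gaussian densities are light-tailed. A density is *elliptical* if $g(x)=\exp\gamma(x^\top\Sigma^{-1}x)$ for some function $\gamma$ and some $\Sigma\succ0$. An invertible linear change of coordinates preserves both the assumptions and identifiability, so in proofs we may take $\Sigma=I$.

### 2.4 A cycle identity for the posterior

The first lemma passes from the predictor to the posterior.

**Lemma 1.** *Suppose that two models have the same predictor.*

*(a) They have the same $k$, and their means have the same affine hull. Moreover, $\tilde\phi=R\phi$ and $MT=\tilde M\tilde TR$ for an invertible matrix $R$ whose columns sum to $1$.*

*(b) If both models are light-tailed, then $R$ is a permutation matrix.*

*(c) If $R=I$, the two centroids coincide. If in addition $\tilde\mu_i-\mu_i$ does not depend on $i$, then $(\tilde M,\tilde T)=(M,T)$.*

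Whenever $R$ is a permutation matrix, we relabel the second model so that $R=I$. The next lemma relates the posterior to the means by an equation in which the noise does not appear.

**Lemma 2 (Cycle identity).** *In every model, for all distinct $i,j,l$ and all $z\in\mathbb R^d$,*
$$\phi_i(z-\mu_j)\,\phi_j(z-\mu_l)\,\phi_l(z-\mu_i)=\phi_j(z-\mu_i)\,\phi_l(z-\mu_j)\,\phi_i(z-\mu_l).\tag{1}$$

Both lemmas are proved in Section 4.1. To use them, suppose that $\tilde\phi=\phi$. Fix a triple $(i,j,l)$, let $a=\mu_j-\mu_i$ and $b=\mu_l-\mu_i$, and define $\tilde a,\tilde b$ likewise. Write (1) for the second model, substitute the formula for $\phi$ from the first, and take logarithms. After a shift of $z$, we obtain
$$\omega*\psi=0,\qquad \omega=\delta_{\tilde a}+\delta_{a+\tilde b}+\delta_b-\delta_a-\delta_{b+\tilde a}-\delta_{\tilde b}.\tag{2}$$
Here $(\omega*\psi)(z)=\sum_c\omega(c)\psi(z-c)$, and $\omega$ is supported in $V$. The competing density $\tilde g$ has been eliminated.

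If $k\ge3$ and $(\tilde M,\tilde T)\ne(M,T)$, Lemma 1(c) gives a triple with $\tilde a\ne a$. We call such a triple a *witness*. For a witness, $\tilde a$ differs from the three points that carry a minus sign, so $\omega\ne0$.

We will also need the moments $m_n(\xi)=\sum_c\omega(c)(\xi\cdot c)^n$. Write $A=\xi\cdot a$, $B=\xi\cdot b$, and similarly $\tilde A,\tilde B$. Expanding gives
$$m_0=m_1=0,\qquad m_2=2(A\tilde B-B\tilde A).\tag{3}$$
The linear forms $A$ and $B$ are not proportional. Hence $m_2\equiv0$ if and only if $(\tilde a,\tilde b)=s(a,b)$ for some $s\ne0$, and in that case
$$m_3=3s(1-s)\,AB(A-B).\tag{4}$$

## 3 Identifiability from pairwise prediction

### 3.1 Known noise

We first show that Gaussianity plays no role when the noise is known.

**Theorem 1 (Identifiability with known noise).** *Every light-tailed model $(M,T,g)$ is identified among the models with noise density $g$.*

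This contains the pairwise identifiability theorem of Liu et al., and removes its assumption that the means have known, equal norms.

The tail condition cannot be weakened to exponential decay. Take $d=k=2$, $g(t,y)=\pi^{-2}\operatorname{sech}t\operatorname{sech}y$, means $(\pm r,1)$, and a transition matrix with eigenvalues $1$ and $\rho\neq 0$. Then
$$f(t,y)=(\rho\, r\tanh r\,\tanh t,\ 1),$$
so the predictor determines only the product $\rho\, r\tanh r$.

### 3.2 Unknown noise

In the Gaussian case, knowledge of the density cannot be replaced by knowledge of finitely many moments. Let $\mathcal S$ be the set of invertible symmetric $d\times d$ matrices that act as the identity on $V^\perp$. For $S\in\mathcal S$, let $M_S$ have columns $\bar\mu+Sv_i$, and let $T_S=M_S^\dagger MT$.

**Theorem 2 (Nonidentifiability with Gaussian noise).** *Let $g=\mathcal N(0,I)$ and $n\ge1$.*

*(a) Let $S\in\mathcal S$ be sufficiently close to $I$, with $T_S\ge0$ entrywise. Then there is a sub-Gaussian density $g_S$, with the same moments as $g$ up to order $n$, such that $(M_S,T_S,g_S)$ is a model with the same predictor as $(M,T,g)$.*

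*(b) Up to relabeling, every light-tailed model with this predictor has parameters $(M_S,T_S)$ for some $S\in\mathcal S$.*

The condition $T_S\geq 0$ always holds when $S$ dilates $V$ by a factor $s>1$. The new parameters are then
$$\tilde\mu_i=\bar\mu+sv_i,\qquad \tilde T=\tfrac1sT+\big(1-\tfrac1s\big)\tfrac1k\mathbf 1\mathbf 1^\top.\tag{5}$$
This is not a relabeling, since $\det\tilde T=s^{1-k}\det T$. So no Gaussian model is identified: the predictor confuses close states and long memory with distant states and short memory.

If $T$ has positive entries, every $S$ near $I$ is allowed, and the ambiguity has dimension $k(k-1)/2$. Requiring unit-norm means does not remove it in general. For orthonormal means, that requirement imposes $k$ linear conditions on $S^2-I$, which have nonzero solutions when $k\ge4$.

One might expect the same failure for other noise distributions. Among elliptical ones, it occurs in only one further case.

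**Theorem 3 (Classification for elliptical noise).** *Let $k\ge3$, and let $g(x)=\exp\gamma(x^\top\Sigma^{-1}x)$ be light-tailed. The model $(M,T,g)$ fails to be identified among all light-tailed models if and only if one of the following holds:*

1. *$g$ is Gaussian;*
2. *$\gamma$ is a polynomial of degree two, and the distances $\|\Sigma^{-1/2}(\mu_i-\mu_j)\|$, $i\ne j$, are all equal.*

The competing noise need not be elliptical, and no smoothness is assumed. Three states are necessary: with two states, no light-tailed, log-concave, elliptical model is identified (Appendix A.3).

The next result needs no symmetry, at the price of a null set of means.

**Theorem 4 (Identifiability with arbitrary noise and generic means).** *Let $k\ge3$ and let $g$ be light-tailed. At least one of the following holds:*

1. *for Lebesgue-almost every $M\in\mathbb R^{d\times k}$ and every $T$, the model $(M,T,g)$ is identified among all light-tailed models;*
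2. *there is a subspace $U$ with $\dim U\ge d-2k+2$ such that $\log g$ is a polynomial of degree at most $8$ on every translate of $U$.*

*If $\log g(x)=o(\|x\|^4)$, or if $\log g$ is a polynomial, then $8$ can be replaced by $2$.*

The theorem has content when $d\ge2k-1$. Degree $2$ means that the noise is Gaussian conditionally on its projection onto $U^\perp$. The growth condition holds, for example, for any distribution smoothed by a nondegenerate Gaussian.

**Corollary 5 (Noise with i.i.d. coordinates).** *Let $k\ge3$ and $d\ge2k-1$, and let $g$ be light-tailed with i.i.d. coordinates. Then the first alternative of Theorem 4 holds if and only if $g$ is not Gaussian.*

*Proof sketch for Theorems 3 and 4.* Equation (2) alone has many solutions $\psi$. It becomes rigid once its six shifts can be moved relative to each other, because five of the terms can then be removed by differentiation. For elliptical noise, the extra freedom comes from a direction orthogonal to $V$. For general noise it comes from varying $M$: we can move the means in $d$ directions, while the competing model has only $2k-2$ parameters in (2) with which to compensate.

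We add two remarks. First, every localized perturbation of the Gaussian restores identifiability, for all means. Suppose that $k\geq3$, that $g$ is light-tailed, and that $\psi$ is a polynomial plus a nonzero integrable function $\chi$. For a witness, (2) shows that $\omega*\chi$ is an integrable polynomial, hence zero. The Fourier transform of $\omega$ is nonzero on a dense set, so $\chi=0$. Thus there is no witness.

Second, the noise itself is recovered only up to a periodic factor. If $\tilde M=M$, then $\tilde\phi=\phi$ holds exactly when $\tilde g/g$ is invariant under all translations by $\mu_i-\mu_j$. Such a factor leaves the posterior of the whole hidden path unchanged, so conditioning on more tokens would not reveal it either.

### 3.3 Beyond light tails

With heavy tails, the posterior may stay away from the vertices of the simplex, and Lemma 1(b) is unavailable. For two standard families, the cycle identity determines $R$ as well.

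**Theorem 6 (Identifiability without tail conditions).** *Let $k\ge3$, and suppose that $g$ is either*

- *a multivariate Student $t$ density with $\nu>1$ degrees of freedom, or*
- *proportional to $\exp\big(-(x^\top\Sigma^{-1}x)^{p/2}\big)$, where $p>0$ is not an even integer.*

*Then $(M,T,g)$ is identified among all models.*

## 4 Proofs

This section proves the two lemmas, Theorem 1, the identifiability part of Theorem 3, and Theorem 4 with its corollary. The counterexamples are constructed in Appendix A, and Theorem 6 is proved in Appendix B.

### 4.1 Proofs of Lemmas 1 and 2

**Lemma 1(a).** Distinct translates of $g$ are linearly independent, because the Fourier transform of $g$ is nonzero near the origin. So the values of $\phi$ span $\mathbb R^k$, and their affine hull is the hyperplane $\{\mathbf 1^\top u=1\}$. The matrix $T$ maps this hyperplane onto itself. Hence the values of $f$ have the same affine hull as the means, and its dimension is $k-1$. The same holds for the second model.

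With $R=(\tilde M\tilde T)^\dagger MT$, we have $\tilde\phi=R\phi$. The remaining claims follow because the values of both posteriors span $\mathbb R^k$.

**Lemma 1(b).** We claim that $\sup_x\phi_i(x)=1$. Otherwise there is a constant $C$ with
$$g(x-\mu_i)\le C\sum_{j\ne i}g(x-\mu_j)\quad\text{for all }x.$$
Choose $\theta$ with $\theta\cdot\mu_i=t$ and $\theta\cdot\mu_j=0$ for $j\ne i$. Integrating against $e^{\theta\cdot x}$ gives $e^t\le C(k-1)$, which fails for large $t$.

Thus the closed convex hull of the values of $\phi$ is the probability simplex, and likewise for $\tilde\phi$. So $R$ maps the simplex onto itself and permutes its vertices.

**Lemma 1(c).** Multiplying $MT=\tilde M\tilde T$ by $\mathbf 1$ gives $M\mathbf 1=\tilde M\mathbf 1$. A common value of $\tilde\mu_i-\mu_i$ must therefore be zero. Then $\tilde T=T$, since $M$ has full column rank. ∎

**Lemma 2.** The numerator of $\phi_i(z-\mu_j)$ is $g(z-\mu_i-\mu_j)$, which is symmetric in $i$ and $j$. Its denominator depends only on $z-\mu_j$. So the two sides of (1) have the same three numerators and the same three denominators. ∎

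### 4.2 Proof of Theorem 1: identifiability with known noise

By Lemma 1 we may assume that $\tilde\phi=\phi$, and the vectors $\Delta_i=\tilde\mu_i-\mu_i$ then sum to zero. Since $\tilde g=g$, equality of the posteriors gives a positive function $w$ with $g(x-\tilde\mu_i)=w(x)g(x-\mu_i)$ for all $i$. Equivalently,
$$g(y-\Delta_i)/g(y)=w(y+\mu_i).$$
Let $\sigma_i=\Delta_1+\dots+\Delta_{i-1}$, so that $\sigma_1=\sigma_{k+1}=0$, and let $c_i=\mu_i-\sigma_i$. For all $y$,
$$\prod_{i=1}^k w(y+c_i)=\prod_{i=1}^k\frac{g(y-\sigma_{i+1})}{g(y-\sigma_i)}=1.$$
The function $H(y)=\prod_ig(y+c_i)^{1/k}$ is positive, and it is integrable by the AM–GM inequality. For each $j$,
$$H(y-\Delta_j)/H(y)=\prod_iw(y+\mu_j+c_i)^{1/k}=1.$$
A positive integrable function has no nonzero period. Hence every $\Delta_j$ is zero, and Lemma 1(c) applies. ∎

### 4.3 Proof of Theorem 3: classification for elliptical noise

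Nonidentifiability in the two listed cases is shown in Appendices A.1 and A.2. Here we show that there are no others. For $c\in V$, define its *lift* $\hat c=(1,-2c,\|c\|^2)\in\mathbb R\times V\times\mathbb R$.

**Claim 1.** *The lifts of any three distinct points are linearly independent. For $N\geq1$ and any set of at most $2N+1$ distinct points, the tensors $\hat c^{\otimes N}$ are linearly independent.*

*Proof.* A dependence among three lifts would give three collinear points on the paraboloid $\{(c,\|c\|^2)\}$, which is impossible. For the second statement, fix one point $c$ and split the others into $N$ groups of size at most two. For each group, choose a linear functional that vanishes on its lifts but not on $\hat c$. The tensor product of these functionals vanishes on all of the tensors except $\hat c^{\otimes N}$. ∎

Take $\Sigma=I$, and suppose that the model is not identified.

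**Step 1: $\gamma$ is a polynomial.** Since $\dim V=k-1<d$, there is a unit vector $e\perp V$. For $z=y+re$ with $y\in V$, put $t=\|z\|^2$. For $c\in V$ we have
$$\|z-c\|^2=\lambda_c(t,y):=t-2y\cdot c+\|c\|^2=\hat c\cdot(t,y,1).$$
So (2) gives, for every triple,
$$\sum_c\omega(c)\,\gamma(\lambda_c(t,y))=0\quad\text{on }\Omega=\{(t,y):t>\|y\|^2\}.\tag{6}$$

Take a witness, and fix $c_0$ with $\omega(c_0)\ne0$. The linear parts $(1,-2c)$ of the $\lambda_c$ are pairwise non-proportional. So for every other $c$ in the support of $\omega$, there is a direction along which $\lambda_c$ is constant and $\lambda_{c_0}$ is not. Differentiate (6) once along each of these directions, in the sense of distributions. Only the term of $c_0$ survives, and $\lambda_{c_0}$ maps $\Omega$ onto $(0,\infty)$. Hence some derivative of $\gamma$ vanishes on $(0,\infty)$, and $\gamma$ is a polynomial. Its degree $N$ is at least $1$, since $g$ is integrable.

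**Step 2: $N\le2$.** The derivatives of $\gamma$, together with $\gamma$, span the polynomials of degree at most $N$. Differentiating (6) in $t$ and taking a linear combination therefore gives
$$\sum_c\omega(c)\lambda_c^N=0,\qquad\text{that is,}\qquad\sum_c\omega(c)\,\hat c^{\otimes N}=0.\tag{7}$$
For a witness, this is a nontrivial relation among at most six tensors. Claim 1 gives $N\le2$. If $N=1$, the noise is Gaussian.

**Step 3: the case $N=2$.** In (7), consider the terms quadratic in $y$, and the terms linear in $y$ and free of $t$. For every triple, they give
$$m_2\equiv0,\qquad\sum_c\omega(c)\|c\|^2c=0.$$
The first identity shows that $(\tilde a,\tilde b)=s(a,b)$. Triples that share two indices have the same $s$, so all triples have the same $s$. Since there is a witness, $s\ne1$.

The second identity says that the Laplacian of $m_3$ in $\xi$ vanishes. By (4), this means
$$(4a\cdot b-2\|b\|^2)A+(2\|a\|^2-4a\cdot b)B=0.$$
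Hence $\|a\|^2=\|b\|^2=2a\cdot b$. Every triangle of means is therefore equilateral. ∎

### 4.4 Proof of Theorem 4: arbitrary noise and generic means

Suppose that the first alternative fails. Then a non-null set of matrices $M$ have a witness, and we may assume that it is the same triple $(i,j,l)$ for all of them.

**Step 1: a family of equations.** The vectors $\tilde a,\tilde b$ lie in $V$. So $\tilde a=Mq'$ and $\tilde b=Mq''$, where $q',q''\in\mathbb R^k$ have coordinate sum zero. The pair $q=(q',q'')$ lies in a vector space $Q$ of dimension $2k-2$. The six points in (2), in the order written, are $Mp_1(q),\dots,Mp_6(q)$ for fixed affine maps $p_r:Q\to\mathbb R^k$. Their signs are $\epsilon_r=1$ for $r\le3$ and $\epsilon_r=-1$ for $r\ge4$.

For each $q$, some nonzero $\eta\in\mathbb Q^k$ takes different values on the distinct vectors among the $p_r(q)$. By countability, a single $\eta$ works for a non-null set of $M$. Consider the pairs $(M,q)$ such that

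- equation (2) holds;
- $p_1(q)\notin\{p_4(q),p_5(q),p_6(q)\}$;
- $\eta$ separates the distinct vectors among the $p_r(q)$.

These pairs form a $\sigma$-compact set. Its projection onto $M$ is therefore measurable, and has positive measure.

Write $M=M_0+y\eta^\top$ with $M_0\eta=0$ and $y\in\mathbb R^d$. By Fubini's theorem, we can fix $M_0$ so that the corresponding set $Z$ of pairs $(y,q)$ has a non-null projection onto $y$. Define
$$\theta_r=\eta\cdot p_r(q),\qquad F_n(z;y,q)=\sum_{r=1}^6\epsilon_r\,\theta_r^n\,\psi\big(z-M_0p_r(q)-\theta_ry\big).$$
On $Z$, the function $F_0$ vanishes for all $z$. Below, $\partial_w$ denotes the derivative in $z$ along $w$.

**Claim 2.** *There are a point $(y,q)\in Z$ and a subspace $U$ with $\dim U\ge d-2k+2$ such that $\partial_w^{2n-1}F_n(\cdot\,;y,q)=0$, in the sense of distributions, for all $w\in U$ and $n\ge1$.*

**Step 2: proof of Claim 2.** Call a subset of $\mathbb R^d\times Q$ *negligible* if its projection onto $\mathbb R^d$ is null. In this step, "almost every" means outside a negligible set.

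Among the smooth embedded submanifolds $\mathcal M$ for which $Z\cap\mathcal M$ is not negligible, choose one of least dimension. Then $\dim\mathcal M\ge d$. For a smooth function $\Phi$ on $\mathcal M$, the set $\{\Phi=0,\ d\Phi\ne0\}$ is a submanifold of smaller dimension. By minimality,
$$\Phi=0\ \Longrightarrow\ d\Phi=0\qquad\text{at almost every point of }Z\cap\mathcal M.\tag{8}$$

Choose $\varrho$ such that the set $Z_0$ of points of $Z\cap\mathcal M$ where the map $q:\mathcal M\to Q$ has rank $\varrho$ is not negligible. Near each such point, $\mathcal M$ has a chart consisting of $\varrho$ coordinates of $q$ and further coordinates $\tau_1,\dots,\tau_m$. Here
$$m=\dim\mathcal M-\varrho\ge d-2k+2.$$
Countably many of these charts cover $Z_0$. We shrink $\mathcal M$ to one that meets $Z_0$ in a non-negligible set.

At points of $Z_0$ we have $\partial q/\partial\tau=0$. Since $\mathcal M$ is embedded, the vectors $\partial y/\partial\tau_1,\dots,\partial y/\partial\tau_m$ are linearly independent at these points.

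Assume first that $\psi$ is smooth. Let $X$ be a constant rational combination of the vector fields $\partial/\partial\tau_1,\dots,\partial/\partial\tau_m$. Let $w=Xy$, which is a smooth map from $\mathcal M$ to $\mathbb R^d$. On $Z_0$ we have $Xq=0$, and hence
$$XF_n=-\partial_wF_{n+1}.$$
The same formula holds for all $z$-derivatives of $F_n$.

Apply (8) to $\Phi=F_0(z;\cdot)$ for every rational $z$. This shows that $\partial_wF_1\equiv0$ at almost every point of $Z_0$. Now suppose that $\partial_w^{2n-1}F_n\equiv0$ at almost every point of $Z_0$. Apply (8) to $\Phi=\partial_w^{2n-1}F_n(z;\cdot)$ for every rational $z$. At almost every point of $Z_0$, and for all $z$ by continuity,
$$(2n-1)\,\partial_{Xw}\partial_w^{2n-2}F_n-\partial_w^{2n}F_{n+1}=0.$$
One more application of $\partial_w$ kills the first term and gives $\partial_w^{2n+1}F_{n+1}\equiv0$. This completes the induction.

There are countably many pairs $(X,n)$, so one point of $Z_0$ works for all of them. Let $U$ be the span of $\partial y/\partial\tau_1,\dots,\partial y/\partial\tau_m$ at that point. The identities hold for a dense set of $w\in U$, and hence for all.

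If $\psi$ is only continuous, apply the argument to a sequence of mollifications of $\psi$ with compactly supported kernels. Each of them satisfies $F_0=0$ on $Z$. The chart and $Z_0$ do not depend on the mollification, so one point works for the whole sequence. Passing to the limit proves the claim.

**Step 3: isolating one term.** Take a polynomial of degree at most $5$ that equals $1$ at $\theta_1$ and vanishes at every $\theta_r\ne\theta_1$. By the conditions defining $Z$, the corresponding combination of $F_0,\dots,F_5$ is a positive multiple of a single translate of $\psi$. Claim 2 gives $\partial_w^9\psi=0$ for all $w\in U$. This is the second alternative.

**Step 4: reducing the degree to two.** Suppose that $\psi=o(\|x\|^4)$. Then $\psi$ has degree at most $3$ on each translate of $U$. By Fubini's theorem, $e^\psi$ is integrable on almost every translate, which rules out degree exactly $3$ there. By continuity, the degree is at most $2$ on every translate.

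Suppose instead that $\psi$ is a polynomial. If its degree is at most $2$, take $U=\mathbb R^d$. Otherwise let $P$ be its leading form. Taylor's formula reads
$$\omega*\psi=\sum_n\frac{(-1)^n}{n!}\,m_n(\partial)\psi.$$
If a witness has $m_2\equiv0$, then (4) and the terms of top degree give $\partial_a\partial_b(\partial_a-\partial_b)P=0$. This polynomial condition on $(a,b)$ is nontrivial, since its part of degree two in $a$ is $\partial_a^2\partial_bP$. It therefore holds only for a null set of $M$, which we discard.

For the remaining witnesses, $\sum_r\epsilon_r(\eta\cdot p_r(q))^2$ is a nonzero quadratic form in $\eta$, because it equals $m_2(\xi)$ at $\eta=M^\top\xi$. So in Step 1 we may add the condition $\sum_r\epsilon_r\theta_r^2\ne0$. Then $F_2$ is the convolution of $\psi$ with a finitely supported measure of nonzero total mass. Such a convolution is injective on polynomials. Hence $\partial_w^3F_2=0$ gives $\partial_w^3\psi=0$ for all $w\in U$. ∎

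**Proof of Corollary 5.** For Gaussian noise, no model is identified, by Theorem 2. Conversely, suppose that the first alternative fails, and write $\psi(z)=\sum_r\psi_0(z_r)$. Theorem 4 gives $w\ne0$ with
$$\sum_rw_r^9\,\psi_0^{(9)}(z_r)=0$$
in the sense of distributions. Differentiating in a coordinate with $w_r\ne0$ shows that $\psi_0$ is a polynomial. The last sentence of Theorem 4 now applies, and the same argument shows that $\psi_0$ has degree at most $3$. Since $e^{\psi_0}$ is integrable, it is a Gaussian density. ∎

## 5 Related works

**Self-supervised learning.** The closest work is Liu et al. (2022), from which we take the task, the notion of identifiability and Assumptions 1 and 2. Lemma 1(b) extends their idea of sending the Gaussian posterior to a vertex of the simplex. That idea also resembles separability in nonnegative matrix factorization (Donoho and Stodden, 2003). Li et al. (2024) and Cai and Shi (2026) study when masked prediction recovers a joint distribution on a finite product space. They use the log loss, which gives access to full conditional distributions. We are not aware of earlier work that identifies an HMM with unknown noise from a conditional mean alone.

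**Latent variable models with unknown noise.** Gassiat and Rousseau (2016) identify a finite translation HMM with scalar observations and arbitrary unknown noise. Gassiat, Le Corff and Lehéricy (2020) treat general state spaces, and Schennach and Hu (2013) treat regression with measurement error. These results start from the *joint law* of the observations and use its characteristic function. Gaussian noise is no obstruction in the theorem of Gassiat and Rousseau. We observe only one regression function, so Theorem 2 describes information that is lost by least-squares prediction. It is classical that a logistic posterior does not determine the class densities (Day and Kerridge, 1967). Our question is how much more is determined when those densities are translates of each other.

**Characterizations of the Gaussian.** Non-Gaussianity is a familiar source of identifiability in errors-in-variables models (Reiersøl, 1950) and in independent component analysis (Comon, 1994). Several of our devices have classical sources. The elimination in Step 1 of Section 4.3 is the standard proof technique for the Darmois–Skitovich theorem (Kagan, Linnik and Rao, 1973). Identity (1) is Kolmogorov's reversibility criterion (Kelly, 1979) for the stochastic matrix $[\phi_i(z-\mu_j)]_{ij}$. The dimension count in Theorem 4 is in the spirit of Sontag (2002). The periodic factors in Theorem 2 recall classical counterexamples to the moment problem (Heyde, 1963).

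## 6 Conclusion

We asked whether pairwise masked prediction identifies a Gaussian HMM because the noise is Gaussian or because it is known. Knowledge of the noise is the operative assumption. Without it, Gaussian models are never identified, while broad classes of non-Gaussian models are.

Several questions remain open. Can the degree in Theorem 4 always be reduced to two, and what happens for general noise when $d\le2k-2$? Does Theorem 3 hold for all elliptical noise with a finite mean? How does the sample complexity grow as the noise approaches a Gaussian?

## A Missing proofs for nonidentifiability

In this appendix, $y=x-\bar\mu$, and $\simeq$ denotes equality up to terms that do not depend on the state $i$. Each construction keeps both $MT$ and $\phi$ fixed, and so keeps the predictor fixed.

### A.1 Proof of Theorem 2: Gaussian noise

**The parameters.** The columns of $M_S$ are affinely independent points of $\bar\mu+V$, an affine space that avoids the origin. So $M_S$ has rank $k$. The columns of $MT$ lie in the same affine space. Hence $M_ST_S=MT$, the columns of $T_S$ sum to $1$, and $T_S$ has rank $k$. Finally, $M_ST_S\mathbf 1=M\mathbf 1=M_S\mathbf 1$ gives $T_S\mathbf 1=\mathbf 1$.

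**Matching the posterior.** Let $o_S$ be the unique vector in $V$ for which $v_i\cdot o_S+\frac12v_i^\top(S-I)v_i$ does not depend on $i$. It is continuous in $S$, and $o_I=0$. For $S$ near $I$, let $G_S$ be the density of $\mathcal N(o_S,S)$. Then
$$\log G_S(y-Sv_i)\simeq v_i\cdot(y-o_S)-\tfrac12v_i^\top Sv_i\simeq v_i\cdot y-\tfrac12\|v_i\|^2\simeq\log g(y-v_i).$$

**Matching the moments.** Let $\Lambda$ be the lattice in $V$ generated by the vectors $v_i-v_j$, and let $h$ be bounded, continuous and $\Lambda$-periodic. Put
$$g_S(x)=G_S(x)\big(1+h(S^{-1}x)\big).$$
The second factor takes the same value at all the points $y-Sv_i$, so it does not change the posterior.

We claim that the linear map $h\mapsto\big(\int x^\beta hg\big)_{|\beta|\le n}$ is onto. Otherwise there is a nonzero polynomial $P$ with $\int Phg=0$ for every such $h$. Taking sines and cosines for $h$, we see that the Fourier transform of $Pg$ vanishes on $\{\xi:\xi\cdot\Lambda\subseteq2\pi\mathbb Z\}$. This set contains a lattice of rank $d$. But the transform is a nonzero polynomial times a Gaussian, which is a contradiction.

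Fix a finite-dimensional space of functions $h$ on which this map is bijective. By continuity, the map $h\mapsto\big(\int x^\beta h(S^{-1}x)G_S(x)\,dx\big)_{|\beta|\le n}$ is bijective on the same space for $S$ near $I$, with uniformly bounded inverse. The moments of $G_S$ tend to those of $g$ as $S\to I$. So we can choose $h$ with $\|h\|_\infty\le\frac12$ such that $g_S$ and $g$ have the same moments of orders $0,\dots,n$. Then $g_S$ is a positive, continuous, centered, sub-Gaussian density. This proves (a).

**The converse.** By Lemma 1, a light-tailed model with the same predictor has, after relabeling, the same centroid and the same $V$. So $\tilde\mu_i=\bar\mu+Sv_i$ for an invertible linear map $S$ of $V$, which we extend by the identity on $V^\perp$. If $k=2$, then $S$ is automatically symmetric. If $k\ge3$, then (2) with $\psi=-\frac12\|x\|^2+\text{const}$ gives $a\cdot Sb=b\cdot Sa$ for every triple. Thus $S$ is symmetric on the basis $\{\mu_j-\mu_1\}_{j\ge2}$ of $V$. Finally, $\tilde M\tilde T=MT$ gives $\tilde T=T_S$. ∎

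### A.2 The quartic exception in Theorem 3

Take $\Sigma=I$, so that $\psi(y)=-\alpha\|y\|^4+\beta\|y\|^2+\text{const}$ with $\alpha>0$. The means form a regular simplex, so $v_i\cdot v_j=\kappa(\delta_{ij}-1/k)$ for some $\kappa>0$. Let $\rho=\|v_i\|$, $t_i=y\cdot v_i$ and $K(y)=\sum_j(y\cdot v_j)^3$. For $s\ge1$,
$$\begin{aligned}\|y-sv_i\|^2&\simeq-2st_i,\\ \|y-sv_i\|^4&\simeq-4s(\|y\|^2+s^2\rho^2)t_i+4s^2t_i^2,\\ K(y-sv_i)&\simeq-3s\kappa t_i^2+3s^2\kappa^2(1-2/k)t_i.\end{aligned}$$
Define $\psi_s(y)=-\frac\alpha s\|y\|^4+\alpha_sK(y)+\beta_s\|y\|^2$. Then
$$\begin{aligned}\psi_s(y-sv_i)&\simeq4\alpha\|y\|^2t_i-(4\alpha s+3s\kappa\alpha_s)t_i^2+\big(4\alpha s^2\rho^2+3s^2\kappa^2(1-2/k)\alpha_s-2s\beta_s\big)t_i,\\ \psi(y-v_i)&\simeq4\alpha\|y\|^2t_i-4\alpha t_i^2+(4\alpha\rho^2-2\beta)t_i.\end{aligned}$$
Choose $\alpha_s$ to match the coefficients of $t_i^2$, and then $\beta_s$ to match those of $t_i$.

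The density $g_s\propto e^{\psi_s}$ is light-tailed. It is invariant under the orthogonal maps that permute the $v_i$ and act as $\pm I$ on $V^\perp$. Only the origin is fixed by all of these maps, so $g_s$ has mean zero. For every $s>1$, the parameters (5) with noise $g_s$ therefore give a different model with the same predictor. ∎

### A.3 Nonidentifiability with two states

**Proposition 7.** *If $k=2$ and $g$ is light-tailed, log-concave and elliptical, then $(M,T,g)$ is not identified among light-tailed models.*

*Proof.* Choose coordinates $(t,y')\in\mathbb R\times\mathbb R^{d-1}$ in which $g$ is radial and $v_1=-v_2=(1,0)$. For fixed $y'$, the function
$$D(u)=\psi(u+1,y')-\psi(u-1,y')$$
is odd and nonincreasing. Let $D_+(u)=D(\max\{u,0\})$. For $s>1$, define
$$\psi_s(t,y')=\frac1{2s}\int_{-1}^1\psi(u,y')\,du+\sum_{n\ge0}D_+\big(|t|-(2n+1)s\big).$$
The sum is locally finite, so $\psi_s$ is continuous. It is also even. Telescoping gives $\psi_s(t+s,y')-\psi_s(t-s,y')=D(t)$. Thus $e^{\psi_s}$, with the means in (5), has the original posterior.

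It remains to bound the tails. Let $\tau=\max\{|t|-s,0\}$. Monotonicity gives $D_+(u)\le\frac1{2s}\int_{u-2s}^uD_+$, so the sum is at most $\frac1{2s}\int_0^\tau D$. By concavity,
$$\psi_s(t,y')\le\frac1{2s}\int_{\tau-1}^{\tau+1}\psi(u,y')\,du\le\frac1s\psi(\tau,y').$$
The density $g$ is radially nonincreasing and light-tailed, so it decays faster than every exponential. Hence so does $e^{\psi_s}$, and it normalizes to a centered light-tailed density. ∎

## B Missing proofs for heavy tails

Make a linear change of coordinates so that $g\propto(1+\|x\|^2)^{-\alpha}$ or $g\propto e^{-\|x\|^p}$. In the first case $\alpha=(\nu+d)/2>2$, because $d\ge3$.

**Lemma 3.** *Let $C\subset V$ be a union of three distinct translates of $\{v_1,\dots,v_k\}$. Let $F$ be a homogeneous cubic in variables $(Y_c)_{c\in C}$. If $F\big((g(z-c))_{c\in C}\big)=0$ for all $z$, then $F=0$.*

### B.1 Proof of Theorem 6

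Take a second model with the same predictor, and let $R$ be as in Lemma 1(a). Define the nonzero linear forms
$$L_{ij}=\sum_mR_{im}\,Y_{\mu_m+\tilde\mu_j-2\bar\mu}.$$
Write (1) for the second model, substitute $\tilde\phi=R\phi$, and cancel the denominators. By Lemma 3, we obtain the polynomial identity
$$L_{ij}L_{jl}L_{li}=L_{ji}L_{lj}L_{il}.$$
By unique factorization, $L_{ij}$ is proportional to one of the factors on the right. Let $E_i=\{\mu_m:R_{im}\ne0\}$.

- The factor is not $L_{lj}$, since two rows of $R$ would then be proportional.
- It is not $L_{il}$, since $E_i+\tilde\mu_j\ne E_i+\tilde\mu_l$ for a finite nonempty set $E_i$.

So the factor is $L_{ji}$, and $E_i+\tilde\mu_j=E_j+\tilde\mu_i$ for all $i\ne j$. Thus the set $E=E_i-\tilde\mu_i$ does not depend on $i$.

Any $v\in E$ translates the $k$ points $\tilde\mu_i$ into, and hence onto, the $k$ points $\mu_m$. Comparing centroids shows that $v$ is unique. So every row of $R$ has exactly one nonzero entry. Since $R$ is invertible and its columns sum to $1$, it is a permutation matrix. After relabeling, $\mu_i=\tilde\mu_i+v$ for all $i$, and Lemma 1(c) finishes the proof. ∎

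### B.2 Proof of Lemma 3

**Case 1: Student $t$ noise.** As in Section 4.3, we have $1+\|z-c\|^2=\hat c\cdot(1+t,y,1)$. Regard $\lambda_c(\zeta)=\hat c\cdot\zeta$ as a linear form on $\mathbb C^{k+1}$. By homogeneity, $F\big((\lambda_c^{-\alpha})_c\big)=0$ on an open subset of $\mathbb R^{k+1}$. This relation persists under analytic continuation along any path that avoids the hyperplanes $\lambda_c=0$.

We use the following fact twice. For $\beta>0$ and finitely many pairwise non-proportional nonzero linear forms $\lambda$, any branches of the functions $\lambda^{-\beta}$ are linearly independent. To see this, continue a linear relation towards a point at which only one of the forms vanishes.

*Monomials with a repeated variable.* Near a point where only $\lambda_c$ vanishes, the relation reads
$$a_0\lambda_c^{-3\alpha}+H\lambda_c^{-2\alpha}+O(|\lambda_c|^{-\alpha})=0,\qquad H=\sum_{c'\ne c}a_{c'}\lambda_{c'}^{-\alpha}.$$
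Here $a_0$ and $a_{c'}$ are the coefficients of $Y_c^3$ and $Y_c^2Y_{c'}$. Letting $\lambda_c\to0$ gives $a_0=0$, and then $H=0$ on the hyperplane $\lambda_c=0$. By Claim 1, the restrictions of the other forms to this hyperplane are nonzero and pairwise non-proportional. So every $a_{c'}$ is zero, and $F$ is multilinear.

*Multilinear monomials.* Fix $c\ne c'$ and let $W=\{\lambda_c=\lambda_{c'}=0\}$. By Claim 1, no other form vanishes identically on $W$. Let $a_u$ now denote the coefficient of $Y_cY_{c'}Y_u$. Near a generic point of $W$, multiplying the relation by $\lambda_c^\alpha\lambda_{c'}^\alpha$ gives
$$\sum_{u\ne c,c'}a_u\lambda_u^{-\alpha}=O\big(|\lambda_c|^\alpha+|\lambda_{c'}|^\alpha\big).$$
The left side is holomorphic there. Since $\alpha>2$, its Hessian vanishes along $W$:
$$\sum_ua_u\,\lambda_u^{-\alpha-2}\,\hat u^{\otimes2}=0\quad\text{on an open subset of }W.$$
Group the points $u$ into classes whose forms have proportional restrictions to $W$. By the fact above, each class satisfies $\sum a_ub_u\hat u^{\otimes2}=0$ for some nonzero constants $b_u$. By Claim 1, it suffices to show that every class has at most five points.

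The lifts of the points in a class, together with $\hat c$ and $\hat c'$, span a space of dimension three. So all of these points lie on one line or one circle. A line contains at most two points of each translate of the simplex, and hence at most six points of $C$.

A circle contains at most three points of each translate. Suppose that it contains three points from each of two translates. The two triangles then have the same direction space, so by affine independence they are copies of the same face of the simplex. The circle would be invariant under a nonzero translation, which is impossible. Thus a circle contains at most $3+2+2=7$ points of $C$.

In either case, removing $c$ and $c'$ leaves at most five points. Hence $F=0$.

**Case 2: $g\propto e^{-\|x\|^p}$.** Use the affine functions $\lambda_c(t,y)$ and the domain $\Omega$ of Section 4.3. Let
$$G(\lambda)=\exp(-\lambda^{p/2}),\qquad G^*(\lambda)=\exp(-e^{\mathrm i\pi p}\lambda^{p/2}),$$
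and note that $e^{\mathrm i\pi p}\ne1$. We have $F\big((G(\lambda_c))_c\big)=0$ on $\Omega$.

The complex hyperplanes $\lambda_c=0$ are distinct. So for each $c$ there is a loop with winding number one around that hyperplane and zero around the others. Continuing along such loops shows that the relation remains true when $G$ is replaced by $G^*$ in any subset of the variables. Let $D_c$ take the difference between the two choices in the variable $Y_c$.

First, $D_cD_{c'}D_{c''}$ kills every monomial except $Y_cY_{c'}Y_{c''}$, which it sends to a product of nonzero analytic functions. So all multilinear coefficients vanish.

Next, let $a$ and $a'$ be the coefficients of $Y_c^2Y_{c'}$ and $Y_cY_{c'}^2$. Applying $D_cD_{c'}$ and cancelling nonzero factors gives
$$a\,(G+G^*)(\lambda_c)+a'\,(G+G^*)(\lambda_{c'})=0.$$
The function $G+G^*$ is not constant, and $\lambda_c$ and $\lambda_{c'}$ vary independently. Hence $a=a'=0$.

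Only pure cubes remain. Applying $D_c$ shows that their coefficients vanish too, since $(G^*)^3\ne G^3$. ∎
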